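\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Planar-code threshold equals the onset of ferromagnetic order on the Nishimori line with Gaussian randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The decoding threshold of the planar surface code is the point on the Nishimori line where the free energy of a domain wall starts to diverge.
It is routinely identified with the ferromagnetic transition of the random-bond Ising model.
We prove this identification for the square lattice with Gaussian randomness, the transition being defined by long-range order in squares with free boundaries.
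On the ordered side, the failure probability of the optimal decoder tends to zero.
On the disordered side, the information on the logical bit tends to zero for rectangles that are longer than they are wide by a fixed factor, and for squares outside a set of scales of density zero.
The key component of the proof is a property of all zero-field planar Ising models, frustrated or not: a boundary spin that is almost independent of each of two adjacent boundary arcs is almost independent of their union.
Combined with a zero-one law on the Nishimori line, it gives a Russo-Seymour-Welsh argument without positive association.
\end{abstract}
\maketitle

\section{Introduction}
The free energy of a domain wall is a standard probe of order in disordered magnets.
On the Nishimori line~\cite{Nishimori} of the two-dimensional random-bond Ising model it has a second meaning: optimal decoding of the surface code succeeds exactly when this free energy diverges~\cite{DKLP,KP,CF}.
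The threshold of the code is therefore identified with the Nishimori point, where ferromagnetic order sets in, and numerical values of one are quoted for the other~\cite{WHP,HPP,MC,Karagiannis}.

The mapping between the two models is exact, but the identification contains an assumption.
The mapping does not exclude an intermediate phase in which domain walls are costly and there is no long-range order.
In planar percolation such a phase is ruled out by the Russo-Seymour-Welsh theory and sharp-threshold theorems~\cite{Russo1,SW,Kesten,Russo2}.
These arguments use open paths, positive association, and monotonicity in each bond, none of which is available in a frustrated magnet.
The lack of monotonicity is also a known obstacle in coding theory beyond erasure noise~\cite{KKMPSU,AS,PR}.

Some properties of ferromagnets do survive on the Nishimori line.
There are counterparts of the Griffiths inequalities~\cite{MNC,Kitatani}, and Okuyama and Ohzeki~\cite{OO} obtained a counterpart of the Gibbs-Bogoliubov inequality from the convexity of the pressure along the line.
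This raises a question: do the geometric tools of planar percolation also have counterparts there?

We construct such counterparts for Gaussian randomness, and we use them to prove that the two thresholds coincide on the square lattice (Theorem~\ref{main}).
The Nishimori point is defined here by long-range order in squares with free boundaries.
The main part of the theorem is the converse: on the disordered side of this point, decoding is asymptotically no better than a coin toss.
This holds for all large rectangles of a fixed aspect ratio greater than one, and for squares outside a set of scales of density zero.
We know of no earlier proof of such a converse up to the transition.
The information-percolation bounds~\cite{AB1,PW} give one only below the threshold of an auxiliary percolation model.

The proof has three ingredients.
The first is a zero-one law that turns a nonzero correlation into an almost perfect one after a small move along the Nishimori line.
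The second glues two connections that cross.
The third replaces the union bound, and is the key element.
In percolation, a path that reaches an arc reaches one of its halves.
Information has no such property in general, since a bit can be the product of two bits that are each independent of it.
We show that planarity forbids this behavior for arbitrary couplings.
Subadditivity of information was previously known for trees and series-parallel graphs~\cite{EKPS,AB2}.

Section II defines the model and proves the three ingredients.
Section III applies them to the square lattice, and Sec.~IV discusses what remains open.

\section{Definitions and results}
\subsection{model}
Let $\Omega$ be a finite set of sites and let $\mathcal G$ be a subgroup of $\{\pm1\}^\Omega$.
For a finite family of interactions $A\subset\Omega$ and a parameter $x>0$, we put $S_A=\prod_{i\in A}S_i$ and
\begin{equation}
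Z(y)=\sum_{S\in\mathcal G}e^{\sqrt x\sum_A y_AS_A},\qquad y_A=\sqrt x+z_A,
\end{equation}
where the $z_A$ are independent standard Gaussian variables.
The couplings $\sqrt x\,y_A$ have mean and variance $x$, which is the parametrization of the Nishimori line used in Ref.~\cite{OO}.
The subgroup allows us to tie spins together.
We write $\av{\cdot}$ for the thermal average, $\E$ for the quenched average, and $m_B(x)=\E\av{S_B}$.

We use the following standard reformulation.
Draw $\sigma$ uniformly from $\mathcal G$ and call $Y_A=\sigma_Ay_A$ the data.
Given $Y$, the configuration $\sigma$ has the Gibbs distribution with couplings $\sqrt x\,Y_A$, and $\E[\sigma_B|Y]=\sigma_B\av{S_B}$.
Hence
\begin{equation}
m_B(x)=\E\big[\E[\sigma_B|Y]^2\big].
\end{equation}
Thus $m_B$ is nonnegative, and it increases with $x$ and with any additional information.
The smallest probability $p$ of error in guessing $\sigma_B$ satisfies
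\begin{equation}
1-\sqrt{m_B}\le 2p\le 1-m_B. \label{pm}
\end{equation}
To \emph{reveal} a set $\K$ of interactions is to add $(\sigma_A)_{A\in\K}$ to the data.
This amounts to replacing $\mathcal G$ by its subgroup $\{S_A=1\text{ for }A\in\K\}$, and we denote the resulting correlation by $m_B^\K$.

\begin{lemma}[finite energy]\label{fe}
We have $m_B(x)\ge(1+\sqrt{1+1/x}\,)^{-2|\K|}\,m_B^\K(x)^2$.
\end{lemma}
\begin{proof}
Write $\E[\sigma_B|Y,(\sigma_A)_{A\in\K}]=\sum_{I\subset\K}c_I\prod_{A\in I}\sigma_A$, where $|c_I|\le1$ and $c_I$ depends only on the data outside $\K$.
The function $\psi=\sum_Ic_I\prod_{A\in I}(Y_A/\sqrt x)$ of the data satisfies $\E[\sigma_B\psi]=m_B^\K$ and $\|\psi\|_2\le(1+\sqrt{1+1/x}\,)^{|\K|}$.
The Cauchy-Schwarz inequality gives the claim.
\end{proof}

\subsection{zero-one law}
For $S\in\mathcal G$ let $Sy=(S_Ay_A)_A$.
Fix $B$, and call a function $u$ \emph{covariant} if $u(Sy)=S_Bu(y)$ for all $S\in\mathcal G$.
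An example is $\av{S_B}$.
For $0<r<1$ define $P_ru(y)=\E\,u(ry+\sqrt{1-r^2}\,\tilde z)$, where $\tilde z$ is a standard Gaussian vector.
This operator preserves covariance and uniform bounds.
If $u$ is evaluated at the parameter $x$ and $P_ru$ at $x/r^2$, then in the variable $z$ it is the Ornstein-Uhlenbeck operator, which multiplies the $d$-th Wiener chaos by $r^d$.
We refer to Ref.~\cite{Janson} for Wiener chaos and hypercontractivity.

\begin{theorem}[zero-one law on the Nishimori line]\label{zo}
For $0<x<x'$ and $\eta,\varepsilon>0$ there is $\delta>0$ such that the following holds for every model and every $B$.
Suppose that a smooth covariant function $g_0$ with $|g_0|\le1$ satisfies $\E g_0\ge\eta$ and $\max_A\|\partial_Ag_0\|_2\le\delta$ at the parameter $x$.
Then $m_B(x')\ge1-\varepsilon$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$.
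We suppress its index and take all limits along a fixed free ultrafilter.
We work at the parameter $x'$ and put $a=\sqrt{x'}$, $r=\sqrt{x/x'}$, and $g=P_rg_0$.

\emph{Step 1: a Poincar\'e inequality.}
Draw $y$, then draw $S$ from the Gibbs distribution, and put $y'=Sy$.
Given $S$, the density of $y$ is proportional to
\[
\exp\Big(-\tfrac12|y|^2+a\sum_Ay_A(1+S_A)-\log Z(y)\Big).
\]
This density is invariant under $y\mapsto Sy$.
Hence $y'$ has the law of $y$, and $u(y)-u(y')$ has conditional mean zero for every polynomial $u$.
Since $\log Z$ is convex, the Brascamp-Lieb inequality~\cite{BL} bounds the conditional variance of a function by the conditional mean of its squared gradient.
Therefore
\begin{equation}
\E\big(u(y)-u(y')\big)^2\le\E\big|\nabla u(y)-S\nabla u(y')\big|^2. \label{poin}
\end{equation}

\emph{Step 2: reduction to independent Gaussian variables.}
Write $g=\sum_dr^dI_d(T_d)$, where $I_d(T)$ is the element of the $d$-th chaos with symmetric tensor $T$.
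Then $\sum_dd!\|T_d\|^2\le1$, and the slices satisfy $\|T_d(A,\cdot)\|\le\delta$.

For $d\ge1$, let $\mathcal D_d$ be the space of bounded sequences of symmetric $d$-tensors with $\max_A\|T(A,\cdot)\|\to0$, modulo null sequences.
It is a Hilbert space with the inner product $d!\lim\langle T,T'\rangle$.
Let $\mathcal H_d$ be the orthogonal complement in $\mathcal D_d$ of the symmetrized products $U\odot V$ with $U\in\mathcal D_k$, $V\in\mathcal D_{d-k}$, and $0<k<d$.

If $T\in\mathcal H_d$ is viewed as a matrix between $k$ and $d-k$ indices, its operator norm tends to zero.
Indeed, if its top singular value $\kappa$ had a positive limit, the unit singular vectors $U=\kappa^{-1}TV$ and $V=\kappa^{-1}T^*U$ would lie in $\mathcal D_k$ and $\mathcal D_{d-k}$, while $\langle T,U\odot V\rangle=\kappa$.

By induction on $d$, symmetrized products of elements of the spaces $\mathcal H_k$ span a dense subspace of $\mathcal D_d$.
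We can thus choose a countable orthonormal family $\Theta_i\in\mathcal H_{d_i}$ such that every $T_d$ with $d\ge1$ lies in the closed span of the monomials $\Theta^{\odot\alpha}$.
Put
\[
W_i=I_{d_i}(\Theta_i),\qquad
\partial_{[i]}=\sum\Theta_i(A_1,\dots,A_{d_i})\,\partial_{A_1}\cdots\partial_{A_{d_i}} .
\]
Let $u,v$ be sequences of polynomials of bounded degree and norm, let $U$ be a bounded sequence of symmetric $k$-tensors, and let $\simeq$ mean that the difference tends to zero in $L^2$.
Then
\begin{align}
\partial_{[i]}(uv)&\simeq u\,\partial_{[i]}v+v\,\partial_{[i]}u, &
\partial_{[i]}W_j&\simeq\delta_{ij}, \label{leib}\\
W_iI_k(U)&\simeq I_{d_i+k}(\Theta_i\odot U)+\partial_{[i]}I_k(U), &
\nabla W_i\cdot\nabla W_j&\simeq d_i\delta_{ij}. \label{wick}
\end{align}
These follow from the Leibniz rule and the product formula for Wiener chaos.
Every omitted term contains a partial contraction of some $\Theta_l$, and is bounded by a constant times one of the operator norms above.

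Since $\E[W_iu]=\E[\partial_{[i]}u]$, Eq.~(\ref{leib}) shows that the joint moments of the $W_i$ converge to those of independent standard Gaussian variables.
Equation~(\ref{wick}) and the Hermite recursion give $I(\Theta^{\odot\alpha})\simeq H_\alpha(W)$, where $H_\alpha$ is the Hermite polynomial.
Expanding the $T_d$ therefore defines a function on the limiting Gaussian space,
\begin{equation}
G=\sum_\alpha r^{\sum_id_i\alpha_i}c_\alpha H_\alpha,\qquad\sum_\alpha\alpha!\,c_\alpha^2\le1,\qquad c_0\ge\eta. \label{G}
\end{equation}
Let $G_K$ be an exhausting sequence of finite partial sums.
Let $\|u\|_{(k)}$ be the $L^2$ norm in which the $d$-th chaos is multiplied by $(1+d)^{k/2}$.
Because of the factor $r^d$, we have $\lim_{K\to\infty}\lim\|g-G_K(W)\|_{(k)}=0$ for every $k$.

\emph{Step 3: the derivatives of $G$ are covariant.}
With $d=d_i$, consider
\[
D_i=a^{-d}\sum\Theta_i(A_1,\dots,A_d)\prod_{l=1}^d(y_{A_l}-\partial_{A_l})\prod_{l=1}^d\partial_{A_l}.
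\]
This operator commutes with every sign change of a coordinate, so it preserves covariance.
We have $y_A-\partial_A=a+\partial_A^*$, where $\partial^*_A=z_A-\partial_A$ is the Gaussian adjoint.
Hence
\[
(D_i-\partial_{[i]})u=\sum_{j=1}^d\binom dj a^{-j}\sum_{A_1,\dots,A_j}\partial^*_{A_1}\cdots\partial^*_{A_j}V_j(A_1,\dots,A_j),
\]
where $V_j=\sum_{A_{j+1},\dots,A_d}\Theta_i(A_1,\dots,A_d)\,\partial_{A_1}\cdots\partial_{A_d}u$.
The Cauchy-Schwarz inequality gives $|V_j|\le\max_A\|\Theta_i(A,\cdot)\|\,|\nabla^du|$.
On the $n$-th chaos, each gradient or divergence has norm at most $\sqrt{n+1}$.
It follows that
\[
\|(D_i-\partial_{[i]})u\|_{(k)}\le o(1)\|u\|_{(k+2d)},\qquad \|\partial_{[i]}u\|_{(k)}\le O(1)\|u\|_{(k+d)} .
\]
Thus, for every multi-index $\alpha$, the covariant function $D^\alpha g$ satisfies
\begin{equation}
\lim_{K\to\infty}\lim\|D^\alpha g-(\partial^\alpha G_K)(W)\|_{(1)}=0. \label{approx}
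\end{equation}

Put $\Delta_i=\nabla W_i(y)-S\nabla W_i(y')$.
The variables $W_i(y)$, $W_i(y')$, $S_B$, and $\Delta_i\cdot\Delta_j$ have bounded moments.
They therefore converge jointly, in law and in moments, to limits $w_i$, $w_i'$, $s$, and $\Gamma_{ij}$.
Here $s=\pm1$ and $\E s=\lim m_B(x')\le1-\varepsilon$.
Equation~(\ref{approx}) gives
\begin{equation}
\partial^\alpha G(w')=s\,\partial^\alpha G(w)\quad\text{for all }\alpha. \label{cov}
\end{equation}
By Eq.~(\ref{wick}), the nonnegative form $\Gamma(v)=\sum\Gamma_{ij}v_iv_j$ is at most $4\sum d_iv_i^2$.
It extends continuously to the Hilbert space $\mathcal V=\{v:\sum d_iv_i^2<\infty\}$.

Let $F=\partial^\alpha G_K$ and $u=F(W)$.
Then
\begin{align*}
\sum_i\partial_iF(W(y))\,\Delta_i
={}&\big[\nabla u(y)-S_B\,S\nabla u(y')\big]\\
&+\sum_i\big[S_B\,\partial_iF(W(y'))-\partial_iF(W(y))\big]\,S\nabla W_i(y').
\end{align*}
The first bracket vanishes for a covariant function, so it tends to zero in the double limit of Eq.~(\ref{approx}).
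The mean square of the second term tends to $\E\sum_id_i(s\,\partial_iF(w')-\partial_iF(w))^2$, which vanishes as $K\to\infty$ by Eq.~(\ref{cov}).
We conclude that
\begin{equation}
\Gamma\big(\nabla\partial^\alpha G(w)\big)=0\quad\text{for all }\alpha. \label{null}
\end{equation}

\emph{Step 4: conclusion.}
By the geometric decay in Eq.~(\ref{G}), $G$ and all the $\mathcal V$-valued functions $\nabla\partial^\alpha G$ are analytic in $w_1,\dots,w_k$, for every $k$ and almost every value of the other coordinates.
Hence the closed span in $\mathcal V$ of the vectors $\nabla\partial^\alpha G(w)$ does not depend on $w_1,\dots,w_k$.
By Kolmogorov's zero-one law, applied to its distance from a countable dense set of vectors, this span is almost surely a deterministic subspace $\mathcal E$.
Similarly, $\{G(w)=0\}$ is almost surely equal to a tail event, and it has probability zero because $c_0>0$.

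For $v\in\mathcal E$, Eq.~(\ref{null}) gives $\Gamma(v)=0$.
Equation~(\ref{poin}) gives $\E(v\cdot w-v\cdot w')^2\le\E\Gamma(v)$ for finitely supported $v$, and by continuity for all $v\in\mathcal V$.
Hence $v\cdot w=v\cdot w'$ for $v\in\mathcal E$.
Since $\nabla G\in\mathcal E$, the function $G$ depends only on these linear variables, and so $G(w')=G(w)\ne0$.
Equation~(\ref{cov}) now forces $s=1$, which is a contradiction.
\end{proof}

\begin{corollary}\label{boost}
For $0<x<x'$ and $\eta,\varepsilon>0$ there is $k$ such that, in every model, $m_B(x)\ge\eta$ implies $m_B^\K(x')\ge1-\varepsilon$ for some $\K$ with $|\K|\le k$.
\end{corollary}
\begin{proof}
Choose $x''\in(x,x')$.
Put $r=\sqrt{x/x''}$, $f=\av{S_B}$ at the parameter $x$, and $g=P_rf$.
The numbers $\iota_A=\|\partial_AP_{\sqrt r}f\|_2^2$ satisfy $\sum_A\iota_A\le C=\max_ddr^d$.
Hypercontractivity gives $\|\partial_Ag\|_\nu^2\le\iota_A$ for $\nu=1+1/r>2$.
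Let $\K=\{A:\iota_A>\gamma\}$, so that $|\K|\le C/\gamma$, and let $\zeta=(y_A)_{A\in\K}$.
Then
\[
\E\sum_{A\notin\K}\|\partial_Ag(\zeta,\cdot)\|_2^\nu\le C\gamma^{\nu/2-1},
\]
while $\E[g|\zeta]\ge\eta/2$ with probability at least $\eta/2$.
For small $\gamma$, some value of $\zeta$ therefore makes $g(\zeta,\cdot)$ satisfy the hypotheses of Theorem~\ref{zo} for $x''$, $x'$, $\eta/2$, and $\varepsilon$.
This function is covariant in the model where $\K$ is revealed.
\end{proof}

\begin{remark}
These statements are analogs of the theorems of Russo~\cite{Russo2} and of Friedgut and Bourgain~\cite{Friedgut} on monotone events.
Step~2 is a form of the regularity lemma for Gaussian polynomials~\cite{DS,HMP}.
Step~1 is modeled on the argument used in Ref.~\cite{EA} for the concavity of the pressure with centered couplings.
That concavity, which Ref.~\cite{OO} asked about, was proved in Ref.~\cite{CHI}.
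\end{remark}

\subsection{gluing of crossing connections}
In this subsection and the next, the couplings are arbitrary and fixed.
Let $\mu$ be a zero-field Ising measure with pair interactions on a finite graph, possibly conditioned on the values of $S_iS_j$ on some edges.
For sets of vertices $U$ and $V$ we use two notions.
\begin{itemize}
\item A \emph{link} is a function $F(S_U,S_V)=\pm1$ that is odd in each argument. Its error is $\mu(F=-1)$.
\item A \emph{bit} is a pair of odd functions $\phi(S_U)=\pm1$ and $\psi(S_V)=\pm1$. Its error is $\mu(\phi\ne\psi)$.
\end{itemize}
Here and below, $S_U$ and $\sigma_U$ denote configurations on a set of vertices $U$.
We say that $(U_1,U_3)$ and $(U_2,U_4)$ \emph{cross} if every path from $U_1$ to $U_3$ shares a vertex with every path from $U_2$ to $U_4$.
The following proof uses the two-replica cluster move of Refs.~\cite{vdB,Houdayer}.

\begin{lemma}[gluing]\label{glue}
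Suppose that $(U_1,U_3)$ and $(U_2,U_4)$ cross.

(a) If both pairs have links with error at most $\varepsilon$, then both have bits with error at most $6\varepsilon$.

(b) If $(\phi_1,\phi_3)$ and $(\phi_2,\phi_4)$ are bits for the two pairs with error at most $\varepsilon$, then $\phi_1\phi_2$ equals a constant with probability at least $1-8\varepsilon$.
\end{lemma}
\begin{proof}
Let $S$ and $S'$ be independent samples from $\mu$.
A cluster is a maximal connected set on which $S_iS_i'$ is constant, and this constant is its sign.
On an edge between two clusters, $S_iS_j+S_i'S_j'=0$.
Hence flipping both replicas on a union of clusters, chosen as a function of $(S_iS_i')_i$, preserves $\mu\otimes\mu$.
Let $\Phi$ be the map that flips the negative clusters meeting $U_1$.
If no negative cluster joins $U_1$ to $U_3$, then $\Phi$ exchanges the replicas on $U_1$ and fixes them on $U_3$.

(a) If no cluster joins $U_2$ to $U_4$, flipping all clusters that meet $U_2$ reverses the value of their link.
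This event therefore has probability at most $2\varepsilon$.
Let $F$ be the link of $(U_1,U_3)$.
If a positive cluster joins $U_2$ to $U_4$, then no negative cluster joins $U_1$ to $U_3$.
Applying $\Phi$, we get $F(S_{U_1},S'_{U_3})=F(S'_{U_1},S_{U_3})=1$ on this event, outside a set of probability $2\varepsilon$.
Replacing $S'$ by $-S'$ treats a negative cluster, for which both values are $-1$.
Thus the two values differ with probability at most $6\varepsilon$.
Fixing a suitable $S'$ gives the bit.

(b) On the event that $\phi_1(S)\phi_1(S')=-1$ and no negative cluster joins $U_1$ to $U_3$, the map $\Phi$ reverses $\phi_1(S)\phi_3(S)$.
This event therefore has probability at most $2\varepsilon$.
The same holds with the opposite sign.
So a cluster of sign $\phi_1(S)\phi_1(S')$ joins $U_1$ to $U_3$ with probability at least $1-4\varepsilon$, and likewise for the other pair.
The two clusters meet and hence have the same sign.
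Thus $\phi_1\phi_2$ takes the same value in two independent samples with probability at least $1-8\varepsilon$.
\end{proof}

\subsection{splitting of a boundary arc}
Let $\mu$ be a zero-field Ising measure with arbitrary real couplings on a finite planar graph.
For four vertices in cyclic order on one face, we have the Pfaffian identity~\cite{GBK}
\begin{equation}
\av{S_1S_2S_3S_4}=\av{S_1S_2}\av{S_3S_4}-\av{S_1S_3}\av{S_2S_4}+\av{S_1S_4}\av{S_2S_3}. \label{pf}
\end{equation}
By analyticity, it holds for couplings of either sign.
Let $o,v_1,\dots,v_n$ be distinct vertices in cyclic order on one face.
Put $V_1=\{v_1,\dots,v_l\}$, $V_2=\{v_{l+1},\dots,v_n\}$, and $\chi(V)=\mu\big(\mu(S_o|S_V)^2\big)$.

\begin{theorem}[splitting]\label{split}
For every $\eta>0$ there is $\delta>0$, independent of the graph, the couplings, and the vertices, such that $\chi(V_1)\le\delta$ and $\chi(V_2)\le\delta$ imply $\chi(V_1\cup V_2)\le\eta$.
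\end{theorem}
\begin{proof}
We observe the two arcs gradually through Gaussian noise, as in stochastic localization~\cite{Eldan}, with a separate time for each arc.

\emph{Step 1: the two-parameter process.}
Draw $S$ from $\mu$, and put $b=S_{v_1}S_{v_n}$ and $c=S_oS_{v_1}$.
The time $s$ runs through $l-1$ consecutive copies of $[0,\infty]$.
During the $j$-th copy we observe a Brownian motion with drift $e=S_{v_j}S_{v_{j+1}}$, so that $e$ is known at the end of this copy.
In the same way, with independent noise, the time $t$ reveals $e'=S_{v_n}S_{v_{n-1}},\dots,S_{v_{l+2}}S_{v_{l+1}}$ in this order.
The final times are $\bar s$ and $\bar t$.

Let $\av\cdot$ be the conditional average at time $(s,t)$.
It is obtained by adding couplings, possibly infinite, between consecutive $v_i$, so it satisfies Eq.~(\ref{pf}).
Let $\av\cdot_\pm$ be this average conditioned on $b=\pm1$.
Define $\Lambda=\av{1-b}/\av{1+b}$, $\alpha=\av c_+$, $\rho=\Cov_+(e,e')$, and
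\[
\xi=\Cov_+(c,e),\quad \xi'=\Cov_+(c,e'),\quad P=\av e_--\av e_+,\quad P'=\av{e'}_--\av{e'}_+ .
\]
Since the earlier edges are known, Eq.~(\ref{pf}) for $o,v_j,v_{j+1},v_n$ and for the four ends of $e$ and $e'$ reads
\begin{align}
\av{cbe}-\av{cb}\av e&=\av c\av{be}-\av b\av{ce}, \label{pf1}\\
\av{ee'}-\av e\av{e'}&=\av b\av{bee'}-\av{be}\av{be'}. \label{pf2}
\end{align}
Equation~(\ref{pf1}) also holds with $(c,e)$ replaced by $(cb,e')$.
Separating the two values of $b$, we obtain
\begin{equation}
\xi=\Lambda^2\Cov_-(c,e),\qquad\xi'=-\Lambda^2\Cov_-(c,e'),\qquad\Cov_-(e,e')=-\rho-PP'. \label{three}
\end{equation}
Let $\kappa_\pm$ be the joint cumulant of $c,e,e'$ under $\av\cdot_\pm$.
Differentiating the first identity with respect to the coupling of $e'$ gives $\kappa_+=2P'\xi+\Lambda^2\kappa_-$.
Differentiating the second with respect to the coupling of $e$ gives $\kappa_+=2P\xi'-\Lambda^2\kappa_-$.
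Hence $\kappa_+=P'\xi+P\xi'$.

Let $\E_\pm$ denote the expectation given $b=\pm1$.
Then $\chi(V_1\cup V_2)=\sum_\pm\mu(b=\pm1)\,\E_\pm\av c_\pm^2$ at time $(\bar s,\bar t)$.
The two signs play symmetric roles.
It therefore suffices to assume $\mu(b=1)\ge\eta/2$ and to prove $\E_+\alpha_{\bar s\bar t}^2\le\eta/2$.
From now on, $C$ denotes constants that depend only on $\eta$.
In particular $\Lambda_{00}\le C$.

For fixed $s$, the filtering equations under $\E_+$ are
\[
d\av F_+=\Cov_+(F,e')\,d\beta_t,\qquad d\av F_-=\Cov_-(F,e')\,(d\beta_t-P'dt),
\]
where $\beta_t$ is the innovation Brownian motion.
They give
\begin{align}
d\alpha&=\xi'\,d\beta_t, & d\xi&=(P'\xi+P\xi')\,d\beta_t-\rho\xi'\,dt, \label{sde1}\\
d\Lambda&=\Lambda P'\,d\beta_t, & dP&=-(2\rho+PP')\,d\beta_t+(\rho+PP')P'\,dt. \label{sde2}
\end{align}
For fixed $t$, the same equations hold in $s$ with primed and unprimed letters exchanged.
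We call this the mirror statement.

For each fixed $\mu$, the ratio $\Lambda$ is bounded away from $0$ and $\infty$.
Moreover $P$, $\xi$, and $\rho$ decay exponentially in the absolute value of the current observation of $e$, and similarly for $e'$.
Thus all integrals below converge, and all stochastic integrals are martingales.

\emph{Step 2: the axes.}
At $t=0$ and without conditioning on $b$, put $X=\av c$, $N=\av b$, and $R=\av{cb}$.
These are bounded martingales in $s$, and Eq.~(\ref{pf1}) says that $dR=X\,dN-N\,dX$.
We have $\E X_{\bar s}^2\le\delta$ and $R_0^2\le\delta$.
The quadratic variation $[N]$ is bounded in $L^2$, so Doob's inequality gives $\E\int X^2d[N]\le C\sqrt\delta$.
Hence $\E R_{\bar s}^2\le C\sqrt\delta$.
Since $\mu(b=1)\E_+|\alpha_{\bar s0}|=\frac12\E|X_{\bar s}+R_{\bar s}|$, all positive moments of $|\alpha_{\bar s0}|$ tend to zero with $\delta$.
The inequalities of H\"older, Doob, and Burkholder-Davis-Gundy (BDG) give
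\[
\E_+\!\int\sqrt{\Lambda_{s0}}\,\xi_{s0}^2\,ds\le\Big\|\sup_s\sqrt{\Lambda_{s0}}\Big\|_{3/2}\Big\|\int\xi_{s0}^2\,ds\Big\|_3\le C\|\alpha_{\bar s0}\|_6^2 .
\]
The other axis is treated in the same way.
So there is $\epsilon=\epsilon(\delta,\eta)>0$, tending to zero with $\delta$, such that
\begin{equation}
\E_+\alpha_{\bar s0}^2+\E_+\!\int\sqrt{\Lambda_{s0}}\,\xi_{s0}^2\,ds+\E_+\!\int\sqrt{\Lambda_{0t}}\,\xi_{0t}'^2\,dt\le\epsilon. \label{axes}
\end{equation}

\emph{Step 3: bounds on the coefficients.}
We use the following consequence of the BDG inequality.
Suppose that $X\ge0$ is continuous and $dX\le f\,dt+dM$, where $f\ge0$ and $M$ is a martingale with $d[M]\le CXf\,dt$.
Then
\begin{equation}
\E\sup X\le C\Big(\E X_0+\E\!\int f\,dt\Big). \label{bdg}
\end{equation}
The drift of $\sqrt\Lambda$ in $s$ is $-\sqrt\Lambda P^2/8$.
Hence $\E_+\int\sqrt\Lambda P^2ds\le8\sqrt{\Lambda_{00}}$ for every $t$.
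By Eq.~(\ref{sde2}) and It\^o's formula, the drift of $\sqrt\Lambda P^2$ in $t$ is
\[
\sqrt\Lambda\,\big[(2\rho+PP')^2+\tfrac78P^2P'^2\big].
\]
Integrating over both times, and then applying Eq.~(\ref{bdg}) to $\sqrt\Lambda P^2$ and its mirror, we get
\begin{equation}
\E_+\!\iint\!\sqrt\Lambda\,(\rho^2+P^2P'^2)\,ds\,dt+\E_+\!\int\!\sup_t\sqrt\Lambda P^2\,ds+\E_+\!\int\!\sup_s\sqrt\Lambda P'^2\,dt\le C. \label{coef}
\end{equation}

\emph{Step 4: an energy estimate.}
Define the continuous, adapted, nondecreasing processes
\begin{align*}
K_{st}&=\int_0^s\sup_{v\le t}P_{uv}^2\,du+\int_0^t\sup_{u\le s}P_{uv}'^2\,dv,\\
H_{st}&=\epsilon+\int_0^s\sup_{v\le t}\xi_{uv}^2\,du+\int_0^t\sup_{u\le s}\xi_{uv}'^2\,dv .
\end{align*}
Put $\omega=e^{-9K}/H$ and $\Sigma=P'^2\xi^2+P^2\xi'^2$.
For fixed $s$ we have $d\omega\le-\omega(9P'^2+\xi'^2/H)\,dt$.
By Eqs.~(\ref{sde1}) and (\ref{sde2}), the drift of $\sqrt\Lambda\,\xi^2$ in $t$ is
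\[
\sqrt\Lambda\,\big[\kappa_+^2+P'\xi\kappa_+-\tfrac18P'^2\xi^2-2\rho\xi\xi'\big]\le\sqrt\Lambda\,[4\Sigma-2\rho\xi\xi'].
\]
Since $-2\rho\xi\xi'-\xi^2\xi'^2/H\le H\rho^2$ and $\omega H\le1$, it follows that
\[
d\big(\sqrt\Lambda\,\omega\xi^2\big)\le\sqrt\Lambda\,\big[\rho^2+4\omega\Sigma-9\omega P'^2\xi^2\big]dt+\sqrt\Lambda\,\omega\xi\big(2\kappa_++\tfrac12P'\xi\big)d\beta_t .
\]
We take expectations, integrate over both times, and add the mirror inequality.
The terms with $\Sigma$ combine with the coefficient $8-9=-1$.
The initial values contribute at most $1$, by Eq.~(\ref{axes}) and $\omega\le1/\epsilon$.
With Eq.~(\ref{coef}) we get $\E_+\iint\sqrt\Lambda\,\omega\Sigma\le C$.
Equation~(\ref{bdg}) then yields
\begin{equation}
\E_+\!\int\sup_t\sqrt\Lambda\,\omega\xi^2\,ds+\E_+\!\int\sup_s\sqrt\Lambda\,\omega\xi'^2\,dt\le C. \label{energy}
\end{equation}

\emph{Step 5: removal of the weight $\sqrt\Lambda$.}
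Fix $\theta\in(0,1)$.
Let $\mathcal R$ be the set of $t$ such that $\Lambda_{\bar sv}\ge\theta$ for all $v\le t$.
We claim that an adapted process $F\ge0$, continuous along the line in question, satisfies
\begin{equation}
\E_+\sup_{t\in\mathcal R}F_{st}\le\frac C\theta\,\E_+\sup_t\sqrt\Lambda F,\qquad
\E_+\Big[1_{t\in\mathcal R}\sup_sF_{st}\Big]\le\frac C\theta\,\E_+\sup_s\sqrt\Lambda F . \label{unweight}
\end{equation}
Points with $\Lambda\ge1$ cause no difficulty.
Fix $s$, $k\ge0$, and $h>0$.
Let $\tau$ be the first $t$ at which $F\ge h$ and $\Lambda\in[2^{-k-1},2^{-k}]$.
If such a time occurs in $\mathcal R$, then $\Lambda_{\bar s\tau}\ge\theta$.
Since $\Lambda$ is a multiple of a likelihood ratio, this event has conditional probability at most $2^{-k}/\theta$ given the observations at $(s,\tau)$.
Integrating over $h$, we see that this range of $\Lambda$ contributes at most $2^{-k}2^{(k+1)/2}\theta^{-1}\E_+\sup_t\sqrt\Lambda F$.
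Summing over $k$ proves the first inequality.
The second follows in the same way with a stopping time in $s$.

Put $f(s)=\sup_{t\in\mathcal R}(P^2+\omega\xi^2)$, $f'(t)=1_{t\in\mathcal R}\sup_s(P'^2+\omega\xi'^2)$, and $\Xi=\int f+\int f'$.
Equations~(\ref{coef})--(\ref{unweight}) give $\E_+\Xi\le C/\theta$.
For $t\in\mathcal R$ we have $K_{st}\le\Xi$, and therefore
\[
H_{st}\le\epsilon+e^{9\Xi}\Big(\int_0^sf(u)H_{ut}\,du+\int_0^tf'(v)H_{sv}\,dv\Big).
\]
Let $H^*$ be the supremum of $H_{st}\exp[-4e^{9\Xi}(\int_0^sf+\int_0^tf')]$ over all $s$ and $t\in\mathcal R$.
The last inequality gives $H^*\le\epsilon+H^*/2$.
Hence
\[
\int_{\mathcal R}\xi_{\bar st}'^2\,dt\le2\epsilon\exp\big(4\Xi e^{9\Xi}\big).
\]
The left-hand side is part of the quadratic variation of a martingale bounded by $1$, so it is bounded in $L^2$.
For fixed $\theta$, its expectation therefore tends to zero with $\epsilon$, uniformly in $\mu$.

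\emph{Step 6: the times after $\mathcal R$.}
At $s=\bar s$, the martingale $\Lambda$ returns to $\sqrt\theta$ after the end of $\mathcal R$ with probability at most $\sqrt\theta$.
The times after this return contribute at most $\sqrt\theta$ to $\E_+\int\xi'^2dt$.
By Eq.~(\ref{three}), the times with $\Lambda\le\sqrt\theta$ contribute at most
\[
\theta^{3/2}\,\E_+\!\int\Lambda\Cov_-(c,e')^2dt=\theta^{3/2}\Lambda_{00}\,\E_-\!\int\Cov_-(c,e')^2dt\le C\theta^{3/2}.
\]
Finally, $\E_+\alpha_{\bar s\bar t}^2=\E_+\alpha_{\bar s0}^2+\E_+\int\xi_{\bar st}'^2\,dt$.
Choosing first $\theta$ and then $\delta$ small makes this at most $\eta/2$.
\end{proof}

\section{Square lattice}
We now take nearest-neighbor interactions on $\mathbb Z^2$.
Let $M_L$ be the magnetization per site in the square $[0,L]^2$ with free boundaries, and define the Nishimori point by
\begin{equation}
x_c=\inf\Big\{x:\limsup_{L\to\infty}\E\av{M_L^2}>0\Big\}.
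\end{equation}
In the rectangle $[0,w]\times[0,h]$, fix the spins of the left side to $+1$ and those of the right side to $\pm1$, leaving the top and bottom free.
Let $Z_{+\pm}$ be the two partition functions.
The domain-wall free energy is $\mathcal F=\log(Z_{++}/Z_{+-})$, and we put
\begin{equation}
q_x(w,h)=\E\tanh(\mathcal F/2)=\E\tanh^2(\mathcal F/2).
\end{equation}

In the planar code on this rectangle, the edges with $y_e<0$ carry bit-flip errors.
The decoder knows the plaquette syndromes and the reliabilities $|y_e|$.
The optimal decoder fails when $\mathcal F<0$~\cite{DKLP}.
Its failure probability $p_x(w,h)$ is related to $q_x(w,h)$ by Eq.~(\ref{pm}).
Thus $q\to1$ means $p\to0$, while $q\to0$ means that $p\to1/2$ and that $\mathcal F\to0$ in probability.

\begin{theorem}[equality of the thresholds]\label{main}
Consider the square lattice on the Nishimori line with Gaussian randomness.

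(i) Let $x>x_c$. For every $\lambda>0$ there are $C,c>0$ such that $p_x(\lceil\lambda L\rceil,L)\le Ce^{-cL^{1/3}}$ for all $L$.

(ii) Let $x<x_c$. For every $\lambda>1$, we have $q_x(\lceil\lambda L\rceil,L)\to0$ as $L\to\infty$.

(iii) Let $x<x_c$. Then
\begin{equation}
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\ \max_{2^n\le L<2^{n+1}}q_x(L,L)=0. \label{dens}
\end{equation}
In particular, $x_c=\inf\{x:p_x(L,L)\to0\}=\inf\{x:\limsup_Lp_x(L,L)<1/2\}$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{links and bits}
We use independent uniform spins $\sigma_i$ and data $Y_e$ on the whole lattice.
For a finite subgraph $D$ and disjoint connected sets $U\ni u$ and $V\ni v$, let $q_x(D;U,V)$ be the correlation $m_{\{u,v\}}(x)$ in $D$ with the edges inside $U$ and $V$ revealed.
It increases with $x$, $D$, $U$, and $V$.
For a rectangle and its two vertical sides it equals $q_x(w,h)$.
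Enlarging $V$ to a block of columns shows that $q_x(w,h)$ is nonincreasing in $w$.
It is also nondecreasing in $h$.

Given the data in $D$, the law of $\sigma$ on $D$ is an Ising measure on $D$.
We let links and bits \emph{in $D$} depend on these data, and we average their errors over the data.
The bounds of Lemma~\ref{glue} are linear in the errors, so they hold for the averages with larger absolute constants.
A bit in $D$ is also a bit in every larger graph.

The product of $\sigma_u\sigma_v$ with its optimal guess is a link, whose error is related to $q_x(D;U,V)$ by Eq.~(\ref{pm}).
We say that two bits \emph{agree} if their product can be guessed from the data with small error.
Errors add along a chain of agreeing bits.
If a chain starts with an odd function of $\sigma_U$ and ends with an odd function of $\sigma_V$, it gives a link between $U$ and $V$ in the union of the graphs used.

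We also need Theorem~\ref{split} in averaged form.
Let $U$ be the left side of a rectangle $D$, and let $V_1$ and $V_2$ be adjacent intervals on its right side.
Conditioning on the data and on the edges of $U$ gives a planar Ising model in which $U$ is a single vertex.
By Theorem~\ref{split} and Markov's inequality, there is a function $0<\delta(\eta)\le\eta$ such that
\begin{equation}
q_x(D;U,V_1\cup V_2)\ge\eta\quad\Longrightarrow\quad\max_{i=1,2}q_x(D;U,V_i)\ge\delta(\eta). \label{union}
\end{equation}

\subsection{long rectangles}
The next proposition adapts the rescaling argument of percolation theory~\cite{ACCFR}.

\begin{proposition}\label{crit}
Let $\lambda>1$ and $\eta>0$.
Suppose that $q_{x_0}(w,h)\ge\eta$ for a sequence of rectangles with $h\to\infty$ and $w\ge\lambda h$.
Then, for every $x>x_0$, the bounds of Theorem~\ref{main}(i) hold and $\liminf_L\E\av{M_L^2}>0$.
\end{proposition}
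\begin{proof}
\emph{Step 1: high probability.}
We may assume $w=\lceil\lambda h\rceil$.
Put $N=\lfloor\sqrt h\rfloor$ and $h'=h+N$.
For $1\le t\le N$, let $f_t$ be the thermal correlation at $x_0$ between the two tied sides of $[0,w]\times[t,t+h]$.
Each $f_t$ is covariant for the rectangle $[0,w]\times[0,h']$ with tied sides.
Choose $r$ with $x_0<x_0/r^2<x$, and put $g_0=N^{-1}\sum_tP_rf_t$.
Then $\E g_0\ge\eta$, and translation invariance gives
\[
\|\partial_eg_0\|_2^2\le\frac1N\sum_{e'}\|\partial_{e'}P_rf_1\|_2^2\le\frac1N\max_ddr^{2d}.
\]
Theorem~\ref{zo} shows that $p_x(w,h')\to0$ along the sequence.
From now on we write $p=p_x$.

\emph{Step 2: lengthening.}
Let $w>h$ be arbitrary.
Since $p(h,w)\le p(w,h)$, a $w\times h$ rectangle has links in both directions.
By Lemma~\ref{glue}(a), it has a bit between its two short sides with error $O(p(w,h))$.
Suppose that a horizontal and a vertical rectangle form a plus sign, possibly with arms of length zero.
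Their pairs of short sides cross in the union, so their bits agree by Lemma~\ref{glue}(b).

Put $d=w-h$.
The rectangle $[(i+1)d,id+w]\times[0,w]$ forms a plus sign with $[id,id+w]\times[0,h]$ and with its translate by $(d,0)$.
The resulting chain gives, with an absolute constant $C$,
\begin{equation}
p(w+nd,w)\le C(n+1)\,p(w,h). \label{long}
\end{equation}
By Step~1, the quantity $\varepsilon(h)=p(2h,h)$ is therefore arbitrarily small for some $h$.

\emph{Step 3: rescaling.}
A $16h\times8h$ rectangle contains three disjoint $16h\times2h$ rectangles.
With ties broken by fair coins, their decoding errors are independent, since they depend on disjoint sets of the variables $z_e$.
A majority vote and Eq.~(\ref{long}) give
\[
\varepsilon(8h)\le3p(16h,2h)^2\le C\varepsilon(h)^2 .
\]
Hence $\varepsilon(8^nh_0)\le2^{-2^n}$ for some $h_0$ and all $n$.
Given a large $L$, choose $h=8^nh_0$ with $2h\le L<16h$.
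Equation~(\ref{long}) and monotonicity give the bounds of Theorem~\ref{main}(i).

\emph{Step 4: long-range order.}
For a site $u$, let $R_j(u)$ be the rectangle with lower left corner $u$ and sides $2^j\ell_0$ and $2^{j+1}\ell_0$, horizontal for even $j$ and vertical for odd $j$.
Consecutive rectangles form plus signs.
For large $L$, choose an odd $J$ such that $\ell=2^J\ell_0\in[L/40,L/10]$.
Let $u\in[L/3,2L/3]^2$ and $|u-v|_\infty\le\ell/2$.
The rectangle $u+[-\ell/2,3\ell/2]\times[\ell/2,3\ell/2]$ forms a plus sign with both $R_J(u)$ and $R_J(v)$.

We obtain a chain in $[0,L]^2$ from $R_0(u)$ to $R_0(v)$.
By Step~3, its total error is at most $1/4$ if $\ell_0$ is a large constant.
After revealing the at most $2\ell_0$ edges on the left sides of $R_0(u)$ and $R_0(v)$, we can guess $\sigma_u\sigma_v$ with error at most $1/4$.
By Lemma~\ref{fe}, $\E\av{S_uS_v}$ is bounded below by a positive constant.
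These pairs form a positive fraction of all pairs, and the other correlations are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
If the claim failed at some $x<x_c$, Proposition~\ref{crit} would give long-range order between $x$ and $x_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Choose $x_c<x_0<x_1<x$.
There are $\eta,\gamma>0$ such that, for infinitely many $L$, two sites of $[0,L]^2$ have $\E\av{S_uS_v}\ge\eta$ at $x_0$ and $|u-v|_\infty\ge\gamma L$.
By symmetry we may assume $v-u=(d_1,d_2)$ with $d_1\ge\gamma L$.
Put $n=\lceil2/\gamma\rceil$.
By Corollary~\ref{boost}, revealing a bounded number of edges allows us to guess $\sigma_u\sigma_v$ at $x_1$ with error at most $1/(8n)$.

Concatenate $2n$ translated copies of the square, alternately reflected, so that the displacements are $(d_1,d_2),(d_1,-d_2),\dots$.
This gives a guess of $\sigma_{(0,0)}\sigma_{(2nd_1,0)}$ with error at most $1/4$.
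It uses the data in the strip $\mathbb Z\times[-L,L]$ and a bounded number of revealed edges.
By Lemma~\ref{fe}, the correlation of these two sites in the strip is bounded below without revealing any edge.
Tying together the columns beyond each site only increases it.
Thus $q_{x_1}(2nd_1,2L)$ is bounded below, with $2nd_1\ge4L$, and Proposition~\ref{crit} applies.
\end{proof}

\subsection{squares}
For squares, the chain leading to Eq.~(\ref{long}) does not advance.
We use instead the two-scale construction that Tassion introduced for Voronoi percolation~\cite{Tassion}.
Equation~(\ref{union}) replaces the union bound in his argument, and Corollary~\ref{boost} with Lemma~\ref{glue} replaces positive association.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Suppose that Eq.~(\ref{dens}) fails at some $x<x_c$.
Then, for some $\eta>0$, the maximum in Eq.~(\ref{dens}) is at least $\eta$ on a set of $n$ of positive upper density.
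Keeping one parity of $n$, we find sizes $L_k$ and a constant $K_0$ such that $q_x(L_k,L_k)\ge\eta$ and $L_{k+1}\ge2L_k$ for all $k$, and $L_k\le K_0^k$ for infinitely many $k$.

\emph{Step 1: a balanced point on the right side.}
Let $L$ be one of these sizes.
Let $Q(i,j)$ be the correlation $q_x$ in $[0,L]^2$ between the left side and $\{L\}\times[i,j]$.
Put $j_0=\lceil L/2\rceil$.
By Eq.~(\ref{union}) and reflection symmetry, $Q(j_0,L)\ge\eta_1=\delta(\eta)$.
Let $j_L\ge j_0$ be the largest $j$ with $Q(j,L)\ge\eta_2=\delta(\eta_1)$.
A second use of Eq.~(\ref{union}) gives
\begin{equation}
Q(j_0,j_L)\ge\eta_2,\qquad Q(j_L,L)\ge\eta_2 . \label{bal}
\end{equation}
Let $a_L=j_L-j_0+1\in[1,L]$ be the number of sites in the first interval.

\emph{Step 2: two scales.}
Fix an integer $l$ with $2^l>K_0$.
Since $1\le a_{L_k}\le L_k$, there are infinitely many $k$ with $a_{L_{k+1}}\le2^la_{L_k}$.
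For such a $k$, put $L=L_k$ and $L'=L_{k+1}$.
We halve the first interval at scale $L'$ at most $l$ times, using Eq.~(\ref{union}) each time.
This gives an interval $I$ with at most $a_L$ sites on the right side of a square of side $L'$.
Its correlation with the left side of that square is at least a constant $\eta_3>0$.

Let $D_0=[0,L]^2$, and let $j_0$ and $j_L$ refer to this square.
On its right side, consider the intervals $V^+=\{L\}\times[j_L,L]$ and $V^-=\{L\}\times[0,L-j_L]$.
Let $U^\pm$ be their mirror images on the left side.
Let $D_1$ be the square of side $L'$, translated so that the lowest site of $I$ is $(L,j_0)$.
Then $I\subset\{L\}\times[j_0,j_L]$, so $I$ lies between $V^-$ and $V^+$, end points included.
Let $D_2$ and $I'$ be the mirror images of $D_1$ and $I$ in the vertical axis of $D_0$.

By Eq.~(\ref{bal}) and symmetry, the following nine correlations are bounded below uniformly in $k$:
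\begin{itemize}
\item in $D_0$, those between the left side and $V^\pm$, and between the right side and $U^\pm$;
\item in $D_1$, that between the left side and $I$, and in $D_2$, that between the right side and $I'$;
\item in each of $D_0$, $D_1$, and $D_2$, that between the top and the bottom.
\end{itemize}
Fix $x_1\in(x,x_c)$ and a small constant $\varepsilon$.
By Corollary~\ref{boost}, all nine pairs have links at $x_1$ with error at most $\varepsilon$, once a bounded number of edges are revealed.

\emph{Step 3: gluing.}
In each square, every horizontal pair crosses the vertical pair.
By Lemma~\ref{glue}(a), each of the nine pairs has a bit in its own square.
By Lemma~\ref{glue}(b), the five bits in $D_0$ agree.
After multiplying by signs that depend on the data in $D_0$, we get odd functions of $\sigma_{V^+}$, $\sigma_{V^-}$, $\sigma_{U^+}$, and $\sigma_{U^-}$ that are all equal with probability $1-O(\varepsilon)$.
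In particular, they form bits for $(V^+,V^-)$ and $(U^+,U^-)$.

The graph $D_0\cup D_1$ lies in the vertical strip spanned by $D_1$.
The sets $V^-$, $I$, and $V^+$ lie in this order on the right edge of the strip.
Hence $(V^+,V^-)$ crosses the pair formed by the left side of $D_1$ and $I$, and their bits agree by Lemma~\ref{glue}(b).
In the same way, the bit of $(U^+,U^-)$ agrees with the bit between $I'$ and the right side of $D_2$.
We have thus linked the left side of $D_1$ to the right side of $D_2$, with error $O(\varepsilon)\le1/4$.

The three squares lie in a rectangle of width $w=2L'-L$ and height $h\le L'+\lceil L/2\rceil$.
Since $L'\ge2L$, we have $w\ge1.1h$ for large $L$.
By Lemma~\ref{fe}, $q_{x_1}(w,h)$ is bounded below along the sequence.
Proposition~\ref{crit} gives long-range order between $x_1$ and $x_c$, which is a contradiction.
\end{proof}

\section{Discussions}
We proved that the domain-wall threshold and the onset of long-range order coincide on the Nishimori line of the square lattice with Gaussian randomness.
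There is no intermediate phase in which the planar code on squares is decodable while the magnet is disordered.
The usual planar code of distance $L$ corresponds to the rectangle $(w,h)=(L,L-1)$, and parts (i) and (iii) of Theorem~\ref{main} apply to it by monotonicity.
Long-range order in free squares implies spontaneous magnetization under plus boundary conditions.
Hence parts (ii) and (iii) also hold below the onset of spontaneous magnetization.

Lemma~\ref{glue} and Theorem~\ref{split} hold for each realization of the couplings, and so for every kind of randomness.
The Gaussian distribution is essential only in Theorem~\ref{zo}, where the log-concavity behind Eq.~(\ref{poin}) is used.
A counterpart of that theorem is the ingredient needed to treat the $\pm J$ model by this method.

Several questions remain open.
We have not removed the exceptional scales in Eq.~(\ref{dens}), and we make no claim at $x=x_c$.
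We also have not proved exponential decay of correlations for all $x<x_c$.
This would require control of rectangles with $\lambda<1$, for which our method needs a gluing lemma for domain walls in place of spins.

\end{document}
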